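\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amsthm,amssymb,mathrsfs}
\usepackage[left=2cm,right=2cm,top=3cm,bottom=3cm]{geometry}

\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\D}{\mathbb D}
\newcommand{\db}{\bar\partial}
\newcommand{\Wt}{W_{\mathscr T}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\re}{Re}

\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{rem}{Remark}

\begin{document}

\title{Compressed sensing for nonlinear Electrical Impedance Tomography:\\ any $O(s)$ electrodes determine an $s$-sparse conductivity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how many electrodes are needed to recover a sparse conductivity in two-dimensional Electrical Impedance Tomography, without linearization. The setting is the complete electrode model. The conductivities are continuous and piecewise affine on a quasi-uniform mesh with $n$ vertices, and equal to a known constant near the boundary. We prove that any $Cs$ electrodes, whatever their positions, sizes and contact impedances, distinguish all conductivities whose gradient is supported on $s$ triangles. The constant $C$ does not depend on $n$, the support is unknown, and the contrast need not be small. The recovery is Lipschitz stable with a constant of order $(2+n/s)^{Cs}$, which is polynomial in $n$. Neither the number of electrodes nor the exponent can grow more slowly than $s$, even if an oracle supplies the support.
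\end{abstract}

\section{Introduction}

Compressed sensing rests on the principle that the cost of measuring a signal is governed by its sparsity and not by the dimension of the ambient space \cite{CRT,Don06}. The oldest result of this kind is Prony's: $2s$ consecutive Fourier coefficients determine every $s$-sparse vector in $\R^n$, however large $n$ is \cite{FR}. Its quantitative form is super-resolution: noise is amplified by a power of $n$ whose exponent is proportional to $s$ \cite{Don92,DN}.

We are interested in the same questions for Electrical Impedance Tomography (EIT), which is nonlinear and exponentially ill-posed. Currents are injected through $p$ electrodes on the boundary of a body, and the conductivity $\sigma^\dag$ has to be recovered from a noisy current-to-voltage matrix $\Lambda^\delta$,
\begin{equation}\label{eq:noise}
\|\Lambda^\delta-\Lambda_{\sigma^\dag}\|\le\delta .
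\end{equation}
Lazzaro, Morigi and Ratti \cite{LMR} treat this as a compressed sensing problem. Their unknown is a piecewise affine function on a triangular mesh with $n$ vertices, which is sparse or has a sparse gradient, and their reconstruction is guided by a learned \emph{Oracle} that predicts the support from the data. They ask how few measurements suffice, point out that the linear theory has no counterpart here, and explore the dependence on $s=\|\nabla\sigma\|_0$ numerically. Their analysis relies on a number of electrodes that is unquantified and depends on the whole mesh.

This paper answers the question for the number of electrodes. Theorem \ref{thm:main} shows that $p\ge Cs$ electrodes always suffice. The constant is independent of the mesh size, and there is no logarithmic factor. Nothing is random, no separation of the support is required, and the electrodes are arbitrary: they may all lie on a short arc of the boundary. The Lipschitz constant is polynomial in $n$, so an exact Oracle exists at polynomially small noise levels (Corollary \ref{cor:oracle}). Theorem \ref{thm:sharp} shows that both statements have the optimal order. The first of these lower bounds is perhaps unexpected, because $p$ electrodes produce $p(p-1)/2$ numbers and a parameter count predicts $p\approx\sqrt s$.

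The proof has two parts. First, we build solutions of the conductivity equation that can probe a single cell of the unknown support and are no more complicated than polynomials of degree $O(s)$. They come from H\"ormander's $\db$ estimate with a weight of total mass $O(s)$. The weight is strictly subharmonic where $\nabla\sigma\neq0$, which makes the nonlinearity a small perturbation at any contrast. Second, a count of nodal lines shows that any $Cs$ electrodes reproduce these solutions accurately enough.

Section \ref{sec:rel} reviews earlier work, and Section \ref{sec:model} fixes the model. The results are stated in Section \ref{sec:res}. Section \ref{sec:runge} deals with approximation by electrode currents, and Section \ref{sec:sol} constructs the probing solutions and proves Theorem \ref{thm:main}. The lower bounds are proved in Section \ref{sec:sharp}, and Section \ref{sec:concl} concludes. Two longer arguments are given in the appendices.

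\section{Related works}\label{sec:rel}

Recovery guarantees for nonlinear compressed sensing were derived by Blumensath \cite{Blu} under a restricted isometry hypothesis on the Jacobian, and adapted to EIT in \cite{LMR}. For the linearized EIT problem, sparse recovery is proved in \cite{AS}.

For the nonlinear problem with full boundary data, stability is in general only logarithmic \cite{Man}. It becomes Lipschitz for piecewise constant or piecewise linear conductivities on a known partition \cite{AV,AHGS}, but the constant grows at least exponentially in a power of the number of cells \cite{Ron}. In the complete electrode model, Lechleiter and Rieder \cite{LR} proved injectivity of the Jacobian, and Harrach \cite{Har} proved global uniqueness and Lipschitz stability. Both results hold for sufficiently many electrodes, with no bound on their number.

The closest quantitative result is due to Alberti, Aroua, Felisi and Santacesaria \cite{AAFS}. In a planar analytic domain, $O(\log C_{\mathcal M})$ quasi-uniform electrodes preserve Lipschitz stability on a class $\mathcal M$ whose full-data Lipschitz constant is $C_{\mathcal M}$. This needs a bound for $C_{\mathcal M}$ as an input, and we know of none that is polynomial in $n$ for sparse classes. Moreover, the example behind Theorem \ref{thm:sharp}(ii) also applies to full data, so for fixed large $s$ the count $\log C_{\mathcal M}$ grows at least like $s\log n$.

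In a different direction, $2d+1$ random scalar measurements identify a $d$-dimensional class almost surely, and this includes sparse classes \cite{Son,APSS,ASS}. For EIT, these measurements are drawn from an infinite-dimensional space of boundary currents, or from a truncation of unspecified size. They give no bound on the number of electrodes or on the stability constant.

Several of our tools are classical. The first-order form of the conductivity equation is that of Brown and Uhlmann \cite{BU}. Peak functions are built from H\"ormander's estimate \cite{Hor} as in \cite{Tian}, and the weight is regularized by the iteration of Rubio de Francia \cite{RdF}. Runge approximation is derived by duality as in \cite{RS}. The nodal argument is of Courant type and is related to the alternation properties of planar response matrices \cite{CIM}. Approximation of continuum data by suitably placed small electrodes is studied in \cite{GH}.

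\section{EIT forward and inverse models}\label{sec:model}

We identify $\R^2$ with $\C$, and write $D(x,r)$ for open discs and $\D=D(0,1)$. Let $\Omega\subset\D$ be a simply connected Lipschitz domain. The electrodes $E_1,\dots,E_p$ are pairwise disjoint nonempty open arcs of $\partial\Omega$, numbered cyclically, with contact impedances $\rho_l>0$. Let $\R^p_\diamond$ be the space of vectors with zero sum, with the Euclidean norm. For a current $I\in\R^p_\diamond$, the complete electrode model has a unique solution $(u^\sigma_I,U)\in H^1(\Omega)\times\R^p_\diamond$ \cite{SCI}. It is defined by $\mathfrak a_\sigma((u_I^\sigma,U),(\varphi,\Phi))=I\cdot\Phi$ for all $(\varphi,\Phi)\in H^1(\Omega)\times\R^p$, where
\[
\mathfrak a_\sigma((u,U),(\varphi,\Phi))=\int_\Omega\sigma\nabla u\cdot\nabla\varphi+\sum_{l=1}^p\frac1{\rho_l}\int_{E_l}(u-U_l)(\varphi-\Phi_l).
\]
The data are the symmetric operator $\Lambda_\sigma\colon I\mapsto U$, measured in the operator norm. Testing each solution against the other gives
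\begin{equation}\label{eq:aless}
I_2\cdot(\Lambda_{\sigma_2}-\Lambda_{\sigma_1})I_1=\int_\Omega(\sigma_1-\sigma_2)\nabla u^{\sigma_1}_{I_1}\cdot\nabla u^{\sigma_2}_{I_2},
\qquad
I_2\cdot\Lambda_\sigma'[\theta]I_1=-\int_\Omega\theta\,\nabla u^{\sigma}_{I_1}\cdot\nabla u^{\sigma}_{I_2}.
\end{equation}

Fix a compact set $\Omega_0\subset\Omega$ and numbers $0<c_0<\sigma_0<c_1$ and $\tau>0$. A \emph{mesh of size} $h\le1$ is a conforming triangulation $\mathscr T$ of a polygon containing $\Omega_0$ in its interior, in which each triangle has diameter at most $h$ and contains a disc of radius $\tau h$. A mesh of the whole body thus has $n\asymp h^{-2}$ vertices. Let $\Wt$ be the space of continuous piecewise affine functions supported in $\Omega_0$, extended by zero to $\C$. Let $\|\nabla\theta\|_0$ be the number of triangles on which $\nabla\theta\ne0$. The inverse problem is posed on the compact set
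\[
V_s=\{\sigma\in\sigma_0+\Wt:\ c_0\le\sigma\le c_1,\ \|\nabla\sigma\|_0\le s\}.
\]
This covers both sparsity models of \cite{LMR}, since a conductivity that differs from $\sigma_0$ at $s$ vertices has $\|\nabla\sigma\|_0\le Cs$. Here and below, $C$ and $c$ are positive constants that depend only on $\Omega,\Omega_0,c_0,c_1,\tau$, unless stated otherwise.

The angles of the mesh are at least some $\alpha=\alpha(\tau)>0$, and the nodal hat functions are $(2\tau h)^{-1}$-Lipschitz. At each point one hat function is at least $1/3$. Hence, for $\theta\in\Wt$:
\begin{equation}\label{eq:star}
\begin{gathered}
\text{if $z\in\supp\theta$, then $D(z,\tau h/3)$ lies in the star of one vertex}\\
\text{and has distance at least $\tau h/3$ from all other vertices.}
\end{gathered}
\end{equation}

\section{Recovery guarantees for sparse conductivities}\label{sec:res}

We write
\[
L=2+\frac1{sh^2}\asymp2+\frac ns .
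\]
Electrodes on $\partial\D$ are called \emph{$\eta$-uniform} if all electrodes and all gaps have length between $1/(\eta p)$ and $\eta/p$.

\begin{theorem}\label{thm:main}
There is a constant $C_*=C_*(\Omega,\Omega_0,c_0,c_1,\tau)$ with the following property. Let $s\ge1$, and take any mesh and any configuration of $p\ge C_*s$ electrodes. Then
\begin{align}
\|\sigma_1-\sigma_2\|_{L^\infty}&\le\kappa^2L^{C_*s}\,\|\Lambda_{\sigma_1}-\Lambda_{\sigma_2}\|&&\text{for all }\sigma_1,\sigma_2\in V_s,\label{eq:main}\\
\|\theta\|_{L^\infty}&\le\kappa^2L^{C_*s}\,\|\Lambda'_\sigma[\theta]\|&&\text{for all }\sigma\in V_s,\ \theta\in\Wt,\ \|\nabla\theta\|_0\le2s.\label{eq:rip}
\end{align}
The finite constant $\kappa$ depends on the electrodes and contact impedances, but not on the mesh or on $s$. If $\Omega=\D$ and the electrodes are $\eta$-uniform, one can take $\kappa=1$ for all contact impedances, with $C_*$ depending also on $\eta$.
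\end{theorem}

The proof occupies Sections \ref{sec:runge} and \ref{sec:sol} and the appendices. Three comments clarify its scope.
\begin{enumerate}
\item The estimate \eqref{eq:main} is global on $V_s$. One device with $\lceil C_*s\rceil$ electrodes works for all supports and all mesh sizes.
\item Inequality \eqref{eq:rip} is the lower restricted isometry bound assumed in \cite{Blu,LMR}, on sparse directions. Its constant is far from $1$, and by Theorem \ref{thm:sharp} it has to be.
\item The forward problem is solved exactly, so the error of a numerical solver counts as noise. The dependence on $s$ and $h$ is explicit. The value of $C_*$ is not, because one step uses compactness.
\end{enumerate}

\begin{cor}[Exact Oracle]\label{cor:oracle}
Let $p\ge C_*s$, let $\sigma^\dag\in V_s$ satisfy \eqref{eq:noise}, and let $\hat\sigma$ minimize $\|\Lambda_\sigma-\Lambda^\delta\|$ over $V_s$. Then
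\[
\|\hat\sigma-\sigma^\dag\|_{L^\infty}\le t:=2\kappa^2L^{C_*s}\delta .
\]
If the nonzero nodal values of $\sigma^\dag-\sigma_0$ exceed $2t$ in modulus, then the vertices where $|\hat\sigma-\sigma_0|>t$ are exactly those where $\sigma^\dag\neq\sigma_0$.
\end{cor}
\begin{proof}
By minimality $\|\Lambda_{\hat\sigma}-\Lambda_{\sigma^\dag}\|\le2\delta$. Both claims follow from \eqref{eq:main}.
\end{proof}

For a fixed device, sparsity and amplitude, the support is therefore resolved on meshes as fine as $h\approx\delta^{c/s}$, a power of the noise level.

\begin{rem}
With $p=\lceil C_*s\rceil$, the matrix $\Lambda_\sigma$ has $O(s^2)$ entries. For uniqueness it can be subsampled. By \cite[Theorem 2.6]{APSS}, if a real-analytic family of scalar measurements separates the points of a $d$-dimensional analytic model class, then so do $2d+1$ of them, almost surely, when they are drawn independently from an absolutely continuous law. The set $V_s$ is a finite union of polytopes of dimension at most $2s$, and Theorem \ref{thm:main} supplies the separation. So $4s+1$ numbers $I_j'\cdot\Lambda_\sigma I_j$, with independent Gaussian patterns on the same electrodes, almost surely determine every $\sigma\in V_s$.
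\end{rem}

\begin{theorem}\label{thm:sharp}
Let $\Omega=\D$ and $\Omega_0=\overline{D(0,3/4)}$, and let $\tau$ be a sufficiently small absolute constant.
\begin{enumerate}
\item[(i)] Take $p\ge2$ identical equally spaced electrodes. For every small $h$ there are a mesh of size $h$ and $\sigma_1\ne\sigma_2$ in $V_{6p}$ with $\Lambda_{\sigma_1}=\Lambda_{\sigma_2}$, such that $\sigma_1-\sigma_0$ and $\sigma_2-\sigma_0$ have disjoint supports. In $V_{12p}$ there is such a pair with equal supports.
\item[(ii)] Take any electrodes, the equilateral mesh of side $h$ with vertices at $0$ and $h$, and $k\ge1$ with $(k+2)h\le1/2$. There are $\sigma_1\neq\sigma_2$ in $V_{6(k+1)}$, with equal supports of $\sigma_i-\sigma_0$, such that
\[
\|\Lambda_{\sigma_1}-\Lambda_{\sigma_2}\|\le(Ckh)^k\,\|\Lambda_{\sigma_0}\|\,\|\sigma_1-\sigma_2\|_{L^\infty}.
\]
\end{enumerate}
\end{theorem}

\section{Runge approximation with arbitrary electrodes}\label{sec:runge}

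Fix a conformal map $\Psi\colon\D\to\Omega$. It extends to a homeomorphism of the closures. Choose $r_0<r_1<r_2<r_3<1$ with $\Omega_0\subset\Psi(r_0\D)$, and set
\[
\Omega'=\Psi(r_0\D),\qquad\Omega''=\Psi(r_1\D),\qquad\mathcal N=\Omega\setminus\overline{\Omega''},\qquad\mathcal R=\Psi(\{r_2\le|\zeta|\le r_3\}).
\]
Let $X$ be the space of pairs $(w,W)\in H^1(\mathcal N)\times\R^p_\diamond$ such that $\mathfrak a_{\sigma_0}((w,W),(\varphi,\Phi))=0$ for all $\Phi$ and all $\varphi$ vanishing near $\overline{\Omega''}$. These are the harmonic potentials in the collar $\mathcal N$ that carry no net current through any electrode. The space $X$ does not depend on the mesh or on the unknown conductivity.

\begin{lemma}\label{lem:obs}
For every electrode configuration there is $\kappa<\infty$ such that, with $\varepsilon=Ce^{-cp}$,
\begin{equation}\label{eq:obs}
\|\nabla w\|_{L^2(\mathcal R)}\le\varepsilon\|\nabla w\|_{L^2(\mathcal N)}+\kappa|W|\qquad\text{for all }(w,W)\in X.
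\end{equation}
For $\eta$-uniform electrodes on $\partial\D$ and every integer $1\le M\le cp$, \eqref{eq:obs} holds with $\varepsilon=Ce^{-cM}$ and $\kappa=e^{CM}$, where $C$ and $c$ now depend also on $\eta$.
\end{lemma}

\begin{proof}
The second statement is proved in Appendix \ref{app:unif}. For the first, the map $(w,W)\mapsto W$ has finite-dimensional range, and hence a bounded linear right inverse on its range. Subtracting this right inverse reduces the claim to the case $W=0$. We may assume $w\not\equiv0$ and $p\ge4$.

Now $w$ satisfies a Robin condition with a bounded nonnegative coefficient on a Lipschitz boundary, so it is continuous up to $\partial\Omega$ \cite{Nit}. Testing with $\Phi$ gives $\int_{E_l}w=0$. If $w$ vanished on $E_l$, its extension by zero across $E_l$ would be harmonic, forcing $w\equiv0$. So $w$ takes both signs on each electrode. Choose $x_l\in E_l$ with $(-1)^lw(x_l)>0$ for $1\le l\le2\lfloor p/2\rfloor$.

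Fix $t\in(r_1,1)$ and let $\Gamma_t=\Psi(\{|\zeta|=t\})$. In the closed annulus between $\Gamma_t$ and $\partial\Omega$, every component $O$ of $\{w\ne0\}$ meets $\Gamma_t$. Otherwise $(w\mathbf 1_O,0)$ would be an admissible test pair and would give $\nabla w=0$ on $O$, so that $w$ would be constant and hence zero. We can therefore join each $x_l$ to $\Gamma_t$ by a simple arc through the interior of the annulus on which $w$ has constant sign.

These arcs are disjoint. This is clear for arcs of opposite signs. If two arcs of the same sign met, they would contain a crosscut of $\Omega$ separating $\Psi(t\D)$ from a point $x_l$ of the opposite sign, and the arc from $x_l$ could not reach $\Gamma_t$. Disjoint arcs crossing an annulus meet its two boundary curves in the same cyclic order. Thus $w$ has at least $p-1$ zeros on $\Gamma_t$.

In particular, $|w\circ\Psi|\le C\|\nabla w\|_{L^2(\mathcal N)}$ on any fixed compact subannulus of $\{r_1<|\zeta|<1\}$. Let $t$ range over a fixed small neighbourhood of $[r_2,r_3]$. By harmonicity, the function $f(y)=w(\Psi(ty))$ on $|y|=1$ extends holomorphically to a fixed annulus around the unit circle, where it is bounded by $C\|\nabla w\|_{L^2(\mathcal N)}$. The Green function $\mathcal G$ of that annulus is at least $c$ for any two points of the unit circle. If $y_1,\dots,y_{p-1}$ are zeros of $f$ on the circle, the maximum principle gives, for $|y|=1$,
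\[
|f(y)|\le\sup|f|\,\exp\Big(-\sum_j\mathcal G(y,y_j)\Big)\le Ce^{-cp}\|\nabla w\|_{L^2(\mathcal N)}.
\]
Interior gradient estimates now yield \eqref{eq:obs}.
\end{proof}

From now on, $(\varepsilon,\kappa)$ is any pair for which \eqref{eq:obs} holds.

\begin{prop}\label{prop:runge}
Let $\sigma\in V_s$ and let $u\in H^1(\Omega)$ solve $\operatorname{div}(\sigma\nabla u)=0$. There is $I\in\R^p_\diamond$ with
\[
\|\nabla(u-u_I^\sigma)\|_{L^2(\Omega'')}\le C\varepsilon\|\nabla u\|_{L^2(\Omega)},\qquad|I|\le C\kappa\|\nabla u\|_{L^2(\Omega)}.
\]
\end{prop}

\begin{proof}
For $g\in L^2(\Omega'';\R^2)$, let $(w,W)\in H^1(\Omega)\times\R^p_\diamond$ solve $\mathfrak a_\sigma((w,W),(\varphi,\Phi))=\int_{\Omega''}g\cdot\nabla\varphi$ for all $(\varphi,\Phi)$. Then $\|\nabla w\|_{L^2}\le C\|g\|_{L^2}$, the restriction of $(w,W)$ to $\mathcal N$ lies in $X$, and $\int g\cdot\nabla u_I^\sigma=I\cdot W$ for every $I$.

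Let $\chi$ be a cutoff equal to $1$ on $\Psi(r_2\D)$ and supported in $\Psi(r_3\D)$. Since $\int\sigma\nabla u\cdot\nabla(\chi w)=0$,
\[
\int_{\Omega''}g\cdot\nabla u=\int_\Omega\sigma\nabla w\cdot\nabla(\chi u)=\int_{\mathcal R}\sigma(u\nabla w-w\nabla u)\cdot\nabla\chi .
\]
This identity remains true when constants are subtracted from $u$ and $w$. By Poincar\'e's inequality and \eqref{eq:obs}, its modulus is at most $C\|\nabla u\|_{L^2(\Omega)}(\varepsilon\|g\|_{L^2}+\kappa|W|)$. The Hahn--Banach theorem, applied to the subspace of pairs $(g,W)$, gives a field $d$ with $\|d\|_{L^2}\le C\varepsilon\|\nabla u\|_{L^2}$ and a vector $I$ with $|I|\le C\kappa\|\nabla u\|_{L^2}$ such that $\int g\cdot\nabla u=\int g\cdot d+I\cdot W$ for all $g$. Hence $\nabla(u-u_I^\sigma)=d$ on $\Omega''$.
\end{proof}

\section{Solutions adapted to the support}\label{sec:sol}

Fix $\sigma_1,\sigma_2\in V_s$ and $0\ne\theta\in\Wt$ with $\|\nabla\theta\|_0\le2s$. In view of \eqref{eq:aless}, we need currents for which $\int\theta\nabla u^{\sigma_1}_{I_1}\cdot\nabla u^{\sigma_2}_{I_2}$ is not too small. Let $K$ be the union of the at most $4s$ closed triangles on which one of $\nabla\sigma_1,\nabla\sigma_2,\nabla\theta$ is nonzero. Let $Z$ be the set of their vertices, and let $K_t=\{z:\dist(z,K)\le th\}$.

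If $u$ is a real solution of $\operatorname{div}(\sigma_i\nabla u)=0$, then $v=\sigma_i^{1/2}\partial u$ satisfies
\begin{equation}\label{eq:vekua}
\db v=q_i\bar v,\qquad q_i=-\frac{\partial\sigma_i}{2\sigma_i},\qquad|q_i|\le\frac Ch\mathbf 1_K .
\end{equation}
Conversely, \eqref{eq:vekua} implies that $\db(\sigma_i^{-1/2}v)=\sigma_i^{-1/2}(q_i\bar v+\bar q_iv)$ is real. So every solution $v\in L^2(\Omega)$ comes from a real solution $u\in H^1(\Omega)$. With $\gamma=(\sigma_1\sigma_2)^{-1/2}$ we have $\nabla u_1\cdot\nabla u_2=4\gamma\re(v_1\bar v_2)$.

We use a large parameter $T$, which will finally be fixed independently of $s$ and $h$. The constants $C$ and $c$ do not depend on $T$.

\subsection{The weight}

\begin{lemma}\label{lem:weight}
For $T\ge1$ there is a smooth real function $\psi$ on $\C$, with $\omega:=\partial\db\psi>0$, such that:
\begin{enumerate}
\item[(a)] $\omega\ge1/4$ on $\Omega$, and $\omega\ge cT/h^2$ on $K_1$;
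\item[(b)] for $z\in K_1$,
\[
|D^2\psi(z)|+h|D^3\psi(z)|\le C\omega(z),\qquad\Big|\sum_{y\in Z,\ |z-y|\ge\tau h/3}(z-y)^{-2}\Big|\le\frac CT\,\omega(z);
\]
\item[(c)] $-CTs\log L\le\psi\le CTs$ on $\Omega$, and $\psi\ge-CTs$ on $\Omega\setminus\Omega'$.
\end{enumerate}
\end{lemma}

\begin{proof}
First measure lengths in units of $h$. Let $G(z)=\log(1+|z|^2)$, $G_Z=\sum_{y\in Z}G(\cdot-y)$ and $k(z)=(1+|z|)^{-3}$. Since $\Delta G=4(1+|z|^2)^{-2}$ is integrable, $D^2G$ has a bounded Fourier transform. The sublinear operator
\[
\mathcal Af=\mathbf 1_{K_2}\big(|D^2G*f|+k*|f|\big)
\]
is therefore bounded on $L^2$, with norm at most an absolute constant $\lambda$. The points of $Z$ are separated, so $|D^3G_Z|\le C$ and $\|D^2G_Z\|_{L^2}\le C\|\Delta G_Z\|_{L^2}\le C\sqrt s$. Put
\[
f_0=\mathbf 1_{K_2}(1+|D^2G_Z|),\qquad m=\sum_{j\ge0}(2\lambda)^{-j}\mathcal A^jf_0 .
\]
Then $m\ge f_0$, $\mathcal Am\le2\lambda m$ and $\|m\|_{L^2}\le C\sqrt s$. As $m$ is supported in $K_2$, also $\|m\|_{L^1}\le Cs$.

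Let $z\in K_1$. Since $|D^3G|\le Ck$, for almost every $x\in D(z,1)$ we have
\[
1+|D^2G*m|(z)+|D^3G*m|(z)+|D^2G_Z(z)|\le C(\mathcal Am+f_0)(x)\le Cm(x).
\]
Averaging in $x$ bounds the left side by $C(\Delta G*m)(z)$. Moreover $\partial^2G(z)=-z^{-2}+O(|z|^{-4})$, so the sum in (b) equals $-\partial^2G_Z(z)+O(1)$.

Return to the original units and define
\[
\psi(z)=\log(1+|z|^2)+T\int\log\big(h^2+|z-hx|^2\big)\,m(x)\,dx .
\]
The preceding bounds give (a) and (b). For $x\in\supp m$ we have $h^2+|z-hx|^2\le C$ on $\Omega$ and $h^2+|z-hx|^2\ge c$ on $\Omega\setminus\Omega'$. This gives two of the bounds in (c). The third follows from
\[
\log(h^2+|z-hx|^2)\ge-\log L-2\log_+\frac{\sqrt s}{|z/h-x|}
\]
and the Cauchy--Schwarz inequality, because the last term has $L^2(dx)$ norm $C\sqrt s$.
\end{proof}

Write $\|f\|_\psi^2=\int_\C|f|^2e^{-\psi}$. H\"ormander's theorem \cite[Theorem 2.2.1$'$]{Hor} states that, if $\|\omega^{-1/2}f\|_\psi<\infty$, then $\db w=f$ has a solution with $\|w\|_\psi\le\|\omega^{-1/2}f\|_\psi$. The solution $\mathcal Sf$ of least norm is linear in $f$.

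If $|\tilde q|\le|q_i|$, then by Lemma \ref{lem:weight}(a) the real-linear map $w\mapsto\mathcal S(\tilde q\bar w)$ has norm at most $CT^{-1/2}$. For large $T$ and every entire $F$ of finite norm, we can thus solve $w=F+\mathcal S(\tilde q\bar w+f)$ by iteration. The solution satisfies
\begin{equation}\label{eq:horm}
\db w=\tilde q\bar w+f,\qquad\|w-F\|_\psi\le CT^{-1/2}\|F\|_\psi+2\|\omega^{-1/2}f\|_\psi .
\end{equation}

\subsection{Probing a sparse perturbation}

For $x\in K_{1/2}$ put $\ell(x)=\omega(x)^{-1/2}\le Ch/\sqrt T$. By Lemma \ref{lem:weight}(b), $\omega\asymp\omega(x)$ on $D(x,h/2)$. Taylor's formula then gives a holomorphic quadratic polynomial $H_x$ such that
\begin{equation}\label{eq:taylor}
\psi(x+\ell(x)\zeta)=2\re H_x(\zeta)+|\zeta|^2+O(T^{-1/2}|\zeta|^3),\qquad|\zeta|\le c\sqrt T .
\end{equation}
For an integer $J\ge0$, a \emph{$J$-symbol} is a function $b=\theta B_1\bar B_2$, where each $B_i$ is a monic polynomial whose zeros lie in $Z$ and have multiplicity at most $J$. We measure its size by the largest local mass
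\[
[b]=\max_{x\in K_{1/2}}\ \ell(x)^{-2}\int_{D(x,\ell(x))}|b|e^\psi .
\]

\begin{lemma}\label{lem:embed}
Let $T$ be large and let $b$ be a $J$-symbol. The following hold with $C$ independent of $J$.
\begin{enumerate}
\item[(a)] If $x\in K_{1/2}$ and $|x'-x|\le h/4$, then $\int_{D(x',\ell(x))}|b|e^\psi\le C[b]\,\ell(x)^2$.
\item[(b)] There are discs $D_j=D(x_j,\ell_j)$, with $x_j\in K_{1/4}$ and $\ell_j=\ell(x_j)$, whose triples $3D_j$ lie in $\Omega'$ and have bounded overlap, such that for every $f\in L^2(\Omega')$ with $\db f$ locally bounded,
\[
\int|b||f|^2\le C[b]\Big(\int_{\Omega'}|f|^2e^{-\psi}+\sum_j\ell_j^4\sup_{2D_j}|\db f|^2e^{-\psi}\Big).
\]
\item[(c)] $[b]\ge L^{-C(T+J)s}\|\theta\|_{L^\infty}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Outside $K$ the function $\theta$ is locally constant, so $|b|e^\psi$ is subharmonic there. By the sub-mean value inequality it is at most $[b]$ on $\partial K_{1/4}$. It has compact support, so the maximum principle gives
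\begin{equation}\label{eq:far}
|b|e^\psi\le[b]\quad\text{outside }K_{1/4}.
\end{equation}
The part of $D(x',\ell(x))$ inside $K_{1/4}$ is covered by boundedly many of the discs that define $[b]$, with radii comparable to $\ell(x)$. This proves (a).

For (b), use Vitali's lemma to cover $K_{1/4}\cap\supp\theta$ by discs $D_j$ centred in that set, with the discs $\frac15D_j$ disjoint. Neighbouring discs have comparable radii, so the overlap is bounded. By \eqref{eq:taylor}, the Cauchy--Pompeiu formula applied to $f(x_j+\ell_j\zeta)e^{-H_{x_j}(\zeta)}$ gives
\[
\sup_{D_j}|f|^2e^{-\psi}\le C\ell_j^{-2}\int_{2D_j}|f|^2e^{-\psi}+C\ell_j^2\sup_{2D_j}|\db f|^2e^{-\psi}.
\]
Multiply by $\int_{D_j}|b|e^\psi\le[b]\ell_j^2$, sum over $j$, and use \eqref{eq:far} on the rest of $\supp\theta$.

For (c), note that $|\theta|$ attains its maximum on $K$ and has Lipschitz constant at most $C\|\theta\|_{L^\infty}/h$. So $K_{1/2}$ contains a disc of radius $ch$, at distance at least $ch$ from $Z$, on which $|\theta|\ge\frac12\|\theta\|_{L^\infty}$. From any point of this disc, the $j$-th nearest point of $Z$ is at distance at least $c\sqrt j\,h$. Hence on the disc
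\[
|B_1B_2|\ge\prod_{j\le12s}\min(1,c\sqrt j\,h)^{2J}\ge L^{-CJs},
\]
where we used $N!\ge(N/e)^N$ with $N=12s$. Now apply Lemma \ref{lem:weight}(c).
\end{proof}

The next result says that holomorphic functions detect a fixed fraction of $[b]$. It is essential that this fraction does not deteriorate as $T\to\infty$.

\begin{prop}\label{prop:toep}
There are $J$, $c_*>0$ and $T_0$, depending only on $\Omega,\Omega_0,c_0,c_1,\tau$, such that the following holds for $T\ge T_0$. There are a $J$-symbol $b$ and entire functions $F_1,F_2$ with $\|F_i\|_\psi\le1$ and
\[
\re\int\gamma\,b\,F_1\bar F_2\ge c_*[b].
\]
\end{prop}

The proof is given in Appendix \ref{app:toep}. The polynomials $B_i$ are needed because $\nabla\psi$ can be large. In that case $\theta e^\psi$ may concentrate at a vertex, where its positive and negative parts can cancel.

\subsection{Realization by electrode currents}

The quantity to be detected can be as small as $h^{cs}$, while Proposition \ref{prop:runge} has an error $e^{-cp}$ that does not improve with $h$. We therefore have to make the error small in the weighted norm. This is the step that avoids a factor $\log n$ in the number of electrodes.

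\begin{prop}\label{prop:real}
For large $T$ there is $N=N(T,J)$, independent of $s$, the mesh and the electrodes, such that the following holds if $\varepsilon e^{Ns}\le1/2$. Let $i\in\{1,2\}$, let $B$ be a polynomial as in the definition of a $J$-symbol, and let $\tilde q=q_i\bar B/B$. Suppose that $\db w=\tilde q\bar w$ in $\C$ and $\|w\|_\psi\le2$. Then there are $I\in\R^p_\diamond$ and $\tilde w$ with
\[
\sigma_i^{1/2}\partial u_I^{\sigma_i}=B\tilde w\ \text{ and }\ \db\tilde w=\tilde q\,\overline{\tilde w}\ \text{ in }\Omega',\qquad\|\tilde w-w\|_\psi\le\varepsilon e^{Ns},\qquad|I|\le\kappa e^{Ns}.
\]
\end{prop}

\begin{proof}
The value of $N$ may increase from line to line. We have $\deg B\le12Js$. By Lemma \ref{lem:weight}(c), $|B|e^{\psi/2}\le e^{Ns}$ on $\Omega$ and $|B|e^{\psi/2}\ge e^{-Ns}$ on $\Omega\setminus\Omega'$. Let $\chi$ be a cutoff equal to $1$ on $\Omega'$ and supported in $\Omega''$, and write $v(I)=\sigma_i^{1/2}\partial u_I^{\sigma_i}$.

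We construct solutions $v_k$ of \eqref{eq:vekua} in $\Omega$, starting from $v_0=Bw$, for which $\|v_0\|_{L^2(\Omega)}\le e^{Ns}$. Given $v_k$, Proposition \ref{prop:runge} provides a current $I_k$ such that $d_k=v_k-v(I_k)$ satisfies
\[
\|d_k\|_{L^2(\Omega'')}\le C\varepsilon\|v_k\|_{L^2(\Omega)},\qquad|I_k|\le C\kappa\|v_k\|_{L^2(\Omega)}.
\]
By \eqref{eq:horm} with $F=0$, and since $\omega\ge1/4$ on $\Omega$, there is $g_k$ with
\[
\db g_k=\tilde q\bar g_k+d_k\,\db\chi/B,\qquad\|g_k\|_\psi\le e^{Ns}\|d_k\|_{L^2(\Omega'')}.
\]
Then $v_{k+1}=\chi d_k-Bg_k$ again solves \eqref{eq:vekua}, and
\[
\|v_{k+1}\|_{L^2(\Omega)}\le\varepsilon e^{Ns}\|v_k\|_{L^2(\Omega)}\le\tfrac12\|v_k\|_{L^2(\Omega)}.
\]
On $\Omega'$ we have $v_k-v_{k+1}=v(I_k)+Bg_k$. Summing over $k$ proves the claim with $I=\sum I_k$ and $\tilde w=w-\sum g_k$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Take $b=\theta B_1\bar B_2$ and $F_1,F_2$ from Proposition \ref{prop:toep}, and suppose for now that
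\begin{equation}\label{eq:cond}
\varepsilon e^{Ns}\le T^{-1/2}.
\end{equation}
For $i=1,2$, apply \eqref{eq:horm} with $\tilde q=q_i\bar B_i/B_i$, $F=F_i$ and $f=0$, and then Proposition \ref{prop:real}. We obtain currents $I_i$ and functions $\tilde w_i$ with
\[
\sigma_i^{1/2}\partial u^{\sigma_i}_{I_i}=B_i\tilde w_i\ \text{ in }\Omega',\qquad\|\tilde w_i-F_i\|_\psi\le CT^{-1/2},\qquad|I_i|\le\kappa e^{Ns}.
\]
In $\Omega'$ we have $|\db(\tilde w_i-F_i)|=|\db\tilde w_i|\le C|\tilde w_i|/h$. The function $f(\zeta)=\tilde w_i(x_j+\ell_j\zeta)e^{-H_{x_j}(\zeta)}$ thus satisfies $|\db f|\le C|f|$ on $3\D$, and interior elliptic estimates give
\[
\sup_{2D_j}|\tilde w_i|^2e^{-\psi}\le C\ell_j^{-2}\int_{3D_j}|\tilde w_i|^2e^{-\psi}.
\]
Since $\ell_j^2/h^2\le C/T$, Lemma \ref{lem:embed}(b) yields $\int|b||\tilde w_i-F_i|^2\le C[b]/T$ and $\int|b||F_i|^2\le C[b]$. By the Cauchy--Schwarz inequality,
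\[
\int\theta\,\nabla u^{\sigma_1}_{I_1}\cdot\nabla u^{\sigma_2}_{I_2}=4\re\int\gamma\,b\,\tilde w_1\overline{\tilde w_2}\ge4(c_*-CT^{-1/2})[b].
\]
Fix $T$ so large that the right side is at least $c_*[b]$. Then $T$, $J$ and $N$ depend only on $\Omega,\Omega_0,c_0,c_1,\tau$. Lemma \ref{lem:embed}(c) and $L\ge2$ give
\[
\|\theta\|_{L^\infty}\le\kappa^2L^{Cs}\max_{|I_1|=|I_2|=1}\int\theta\,\nabla u^{\sigma_1}_{I_1}\cdot\nabla u^{\sigma_2}_{I_2}.
\]
By \eqref{eq:aless}, the choice $\theta=\sigma_1-\sigma_2$ gives \eqref{eq:main}, and the choice $\sigma_1=\sigma_2$ gives \eqref{eq:rip}.

It remains to ensure \eqref{eq:cond}. With $\varepsilon=Ce^{-cp}$ it holds for $p\ge C_*s$, if $C_*$ is large. For $\eta$-uniform electrodes, use the second part of Lemma \ref{lem:obs} with $M$ a large fixed multiple of $s$. Then $\kappa\le e^{Cs}$, which is absorbed into $L^{C_*s}$.
\end{proof}

\section{Optimality of the bounds}\label{sec:sharp}

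The first obstruction is reciprocity: equally spaced electrodes cannot tell a $p$-fold symmetric conductivity from its mirror image.

\begin{proof}[Proof of Theorem \ref{thm:sharp}]
(i) Let $E_l$ be centred at $e^{2\pi il/p}$, and let $\sigma$ be invariant under rotation by $2\pi/p$. Extend $\Lambda_\sigma$ by zero on constant vectors. It commutes with the cyclic shift, so its entries have the form $\lambda_{j-l}$. It is symmetric, so $\lambda_{j-l}=\lambda_{l-j}$. The mirror image $\sigma(\bar z)$ has the matrix with entries $\lambda_{l-j}$, which is the same matrix.

Consider the $2p$ points $x_l^\pm=\frac12e^{i(2\pi l\pm\pi/2)/p}$. Around each, place a regular hexagon of side $h/2$ with one vertex on the outward radius. For small $h$, the centres and vertices form an $h/2$-separated set. Extend it to a maximal $h/2$-separated subset of the plane, and take the triangles of a Delaunay triangulation that meet $\D$. They have sides at least $h/2$ and circumradii at most $h/2$, so they form a mesh of size $h$ with an absolute $\tau$. The six equilateral triangles of each hexagon belong to this mesh, because by separation their closed circumdiscs contain no further point of the set.

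Let $\phi^\pm$ be the sum of the hat functions at the points $x^\pm_l$. These two functions are invariant under the rotation, and they are mirror images of each other. For small $t>t'\ge0$, the conductivities
\[
\sigma_1=\sigma_0+t\phi^++t'\phi^-,\qquad\sigma_2=\sigma_0+t'\phi^++t\phi^-
\]
therefore have the same data. The choice $t'=0$ proves the first claim, and $t'>0$ proves the second.

(ii) Let $\phi$ be the hat function at $0$, and let $\theta=\sum_{j=0}^k(-1)^j\binom kj\phi(\cdot-jh)$. Then $\|\theta\|_{L^\infty}\ge1$ and $\|\nabla\theta\|_0\le6(k+1)$. For unit currents, the functions $u_i=u^{\sigma_0}_{I_i}$ are harmonic and satisfy $\sigma_0\|\nabla u_i\|_{L^2}^2\le\|\Lambda_{\sigma_0}\|$. So the $k$-th derivatives of $\nabla u_1\cdot\nabla u_2$ are bounded on $\Omega_0$ by $(Ck)^k\|\Lambda_{\sigma_0}\|$. Integration against $\theta$ takes a $k$-th finite difference with step $h$. By \eqref{eq:aless}, $\|\Lambda'_{\sigma_0}[\theta]\|\le(Ckh)^k\|\Lambda_{\sigma_0}\|$. Take $\sigma_{1,2}=\sigma_0\pm t\theta$ with $t$ small, and increase $C$.
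\end{proof}

\section{Conclusions}\label{sec:concl}

For planar piecewise affine conductivities, nonlinear EIT obeys the same laws as sparse recovery from low frequencies. The number of electrodes that guarantees uniqueness is proportional to the sparsity, and noise is amplified by a power of the mesh size whose exponent is proportional to the sparsity. An exact support Oracle exists as soon as $p\ge C_*s$, and it may fail to exist for $p\le s/6$. In the worst case, knowing the support in advance improves neither order, so the main benefit to be expected from an Oracle is computational.

The decoder in Corollary \ref{cor:oracle} searches over all supports, and we have not shown that an efficient algorithm reaches the same guarantees. The proof also uses the continuity of the conductivity, the quasi-uniformity of the mesh and the topology of the plane. Discontinuous conductivities, graded meshes and three dimensions are not covered.

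\appendix

\section{Proof of Proposition \ref{prop:toep}}\label{app:toep}

We first show that only boundedly many moments can cancel at a vertex. All sectors below are closed and have opening in $[\alpha,\pi-\alpha]$. For $\xi\in\R^2$ and a unit vector $d$, write $a_d=-\xi\cdot d$.

Let $S$ be a sector with apex $0$ and edge directions $d,d'$, and suppose that $0<a_S:=a_d\le a_{d'}$. Let $f=ge^{\xi\cdot\zeta}$, where $g$ is affine and not identically zero on $S$. The substitution $\zeta=Xd/a_d+Yd'/a_{d'}$ turns $f\,d\zeta$ on $S$ into
\[
M_S\,P_S(X,Y)\,e^{-X-Y}dX\,dY,\qquad X,Y\ge0,
\]
where $M_S=\int_S|f|$, and $P_S$ is affine with $\int|P_S|e^{-X-Y}=1$. Since $|\zeta|\asymp X/a_d+Y/a_{d'}$, the equivalence of norms on affine functions gives
\begin{equation}\label{eq:absmom}
\int_S|f||\zeta|^r\asymp M_S\,a_S^{-r},
\end{equation}
with constants depending only on $r$ and $\alpha$.

\begin{lemma}\label{lem:mom}
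There are $J$ and $c>0$, depending only on $\alpha$, with the following property. Let $g$ be a continuous real function on $\C$ that is affine on each of finitely many sectors with apex $0$ and disjoint interiors, and zero elsewhere. Suppose that $a_d>0$ for all edges $d$ of these sectors, and let $f=ge^{\xi\cdot\zeta}$. Then for some $0\le j,k\le J$,
\[
\Big|\int f\zeta^j\bar\zeta^k\Big|\ge c\int|f||\zeta|^{j+k}.
\]
\end{lemma}

\begin{proof}
After a rotation and a dilation, $\xi=(1,0)$, so the sectors lie in the left half-plane. If the lemma fails, there is a sequence of nonzero $f$ with $\int f\zeta^j\bar\zeta^k=o(\int|f||\zeta|^{j+k})$ for every fixed $j,k$. Discard the sectors on which $f$ vanishes identically. Along a subsequence, the number of sectors is constant, their edges and the $P_S$ converge, and all ratios $a_S/a_{S'}$ and $M_Sa_S^{-r}/(M_{S'}a_{S'}^{-r})$, $r=0,1,\dots$, converge in $[0,\infty]$.

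There is a sector $S_*$, with parameters $M_*$ and $a_*$, such that for infinitely many $r$ all the ratios $Q_S(r)=M_Sa_S^{-r}/(M_*a_*^{-r})$ are bounded. Since $\log Q_S(r)$ is affine in $r$, they are bounded for every $r$ from some $r_0$ on. For $r>r_0$, comparison with $Q_S(r\pm1)$ shows that $Q_S(r)\to0$ unless $a_S/a_*$ has a finite positive limit. Keep only the sectors for which it has.

For these sectors, the image of $f\mathbf 1_S\,d\zeta/M_S$ under $\zeta\mapsto a_*\zeta$ converges, with all its moments, to a signed measure $\nu_S$. This measure has an exponential moment and no atom at $0$. Let $\nu=\sum_S(\lim M_S/M_*)\,\nu_S$. By \eqref{eq:absmom}, all moments of $\nu$ of order greater than $r_0$ vanish. So all moments of $|\zeta|^{2r_0+2}\nu$ vanish. Its Fourier transform is real-analytic, and hence $\nu=0$.

If $\lim a_*>0$, the $\nu_S$ are nonzero absolutely continuous measures on sectors with disjoint interiors, so $\nu\neq0$. If $a_*\to0$, then the edge $d$ of each retained sector tends to $i$ or $-i$, while $a_{d'}\ge c$. Because the openings are at least $\alpha$, at most one sector corresponds to each sign, and no sector lies on the other side of its edge $d$. By continuity $g=0$ on that edge, so $P_S=\pm Y$. Then $\pm\nu_S$ is a probability measure on the corresponding half of the imaginary axis, and again $\nu\ne0$. Both cases are contradictory.
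\end{proof}

We now prove Proposition \ref{prop:toep} with this $J$. Suppose that it fails. Since $F_1$ may be multiplied by a unimodular constant, there is then a sequence of meshes, sparsities and functions $\sigma_1,\sigma_2,\theta$, with $T\to\infty$, along which
\begin{equation}\label{eq:neg}
\Big|\int\gamma\,b\,F_1\bar F_2\Big|\le o(1)\,[b]\,\|F_1\|_\psi\|F_2\|_\psi
\end{equation}
uniformly over all $J$-symbols $b$ and entire $F_1,F_2$. We omit the index of the sequence and pass to subsequences freely. Vague convergence means convergence against continuous compactly supported functions. Put $R=T^{1/7}$.

\medskip\noindent\textbf{Step 1. Every rescaled symbol tends to zero.}
Take any $J$-symbols $b$ and any points $x\in K_{1/2}$, and let $\ell=\ell(x)$. We claim that
\[
\nu_b:=[b]^{-1}(be^\psi)(x+\ell\zeta)\,d\zeta\longrightarrow0\quad\text{vaguely}.
\]
By Lemma \ref{lem:embed}(a), $|\nu_b|(D(\zeta,1))\le C$ for $|\zeta|\le3R$. Let $\nu$ be a vague limit. Fix a cutoff $\chi$ equal to $1$ on $\D$ and supported in $2\D$. For a fixed polynomial $P$, define
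\[
f(x+\ell\zeta)=\ell^{-1}\chi(\zeta/R)P(\zeta)e^{H_x(\zeta)},\qquad F=f-\mathcal S\db f .
\]
The error in \eqref{eq:taylor} is $o(1)$ for $|\zeta|\le3R$. Thus $\|f\|_\psi\le C_P$ and $\int|b||f|^2\le C_P[b]$. Also $|\db f|^2e^{-\psi}\le C_P\ell^{-4}e^{-R^2/2}$, and the support of $\db f$ meets $O(R^2)$ of the discs $2D_j$. The function $F$ is entire, and H\"ormander's estimate and Lemma \ref{lem:embed}(b) give $\|F-f\|_\psi=o(1)$ and $\int|b||F-f|^2=o([b])$.

Apply \eqref{eq:neg} to the functions built from two polynomials $P_1,P_2$. We obtain
\[
\int\gamma(x+\ell\zeta)\,\chi(\zeta/R)^2P_1\bar P_2\,e^{-|\zeta|^2+o(1)}\,d\nu_b\longrightarrow0 .
\]
Since $|\nabla\gamma|\le C/h$, the factor $\gamma(x+\ell\zeta)$ tends to a positive constant, uniformly for $|\zeta|\le2R$. So all moments of $e^{-|\zeta|^2}\nu$ vanish. Its Fourier transform is entire, and therefore $\nu=0$.

\medskip\noindent\textbf{Step 2. The local form at a maximum.}
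From now on let $B=\prod_{y\in Z}(z-y)^J$ and $b=\theta|B|^2$, and let $x$ attain the maximum in $[b]$. Then $|\nu_b|(\D)=1$. By \eqref{eq:star}, the disc $D(x,\tau h/6)$ lies in the star of a vertex $y_0$ and has distance at least $\tau h/3$ from the other vertices. If $y_0\notin Z$, then $\theta$ is constant on this disc, so $\nu_b$ has one sign on $2\D$, contrary to Step 1. So $y_0\in Z$. Put $\zeta_0=(y_0-x)/\ell$.

By Lemma \ref{lem:weight}(b), the function $\psi+2J\sum_{y\in Z\setminus\{y_0\}}\log|z-y|$ has bounded Hessian in the variable $\zeta$ for $|\zeta|\le R$. Write it as $\mathrm{const}+\xi\cdot\zeta+\beta(\zeta)$, with $\beta(0)=0$ and $\nabla\beta(0)=0$. We may assume that $\beta$ converges locally uniformly and that $\zeta_0$ converges in $\C\cup\{\infty\}$. For $|\zeta|\le R$,
\[
\nu_b=e^\beta\mu,\qquad\mu=|\zeta-\zeta_0|^{2J}f\,d\zeta,\qquad f=ge^{\xi\cdot\zeta}.
\]
Here $g$ is a positive multiple of $\theta(x+\ell\zeta)$. We extend it to a continuous function on $\C$ that is affine on each of the sectors, with apex $\zeta_0$, spanned by the triangles at $y_0$. We know that
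\begin{equation}\label{eq:mu}
\mu\to0\text{ vaguely},\qquad|\mu|\text{ is bounded on compact sets},\qquad|\mu|(\D)\ge c .
\end{equation}

Suppose that $\xi$ is bounded. The functions $|\zeta-\zeta_0|^{2J}/(1+|\zeta_0|)^{2J}$ converge locally uniformly to a function with at most one zero. A sector that meets $D(0,r)$ contains a unit disc inside $D(0,r+C)$. So by \eqref{eq:mu}, the affine function $(1+|\zeta_0|)^{2J}g$ has bounded coefficients on every such sector. Hence the density of $\mu$ converges locally uniformly, which contradicts \eqref{eq:mu}. Therefore $|\xi|\to\infty$.

\medskip\noindent\textbf{Step 3. The mass concentrates at the vertex.}
Fix $\zeta_1\ne\lim\zeta_0$. For a small fixed $r$, the disc $D(\zeta_1,r)$ stays away from $\zeta_0$ and meets at most one edge. Consider the disc of radius $r/8$ centred at $\zeta_1+\frac{3r}4\xi/|\xi|$. At least half of it lies in one sector. Let $g_0$ be the affine function that agrees with $g$ on that sector. The bound on $|\mu|$ over this half gives
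\[
(1+|\zeta_0|)^{2J}e^{\xi\cdot\zeta_1}\sup_{D(\zeta_1,r)}|g_0|\le C_{\zeta_1,r}\,e^{-5r|\xi|/8}.
\]
So the contribution of $g_0$ to the density of $\mu$ tends to zero uniformly on $D(\zeta_1,r/2)$. By continuity, $g-g_0$ vanishes on one side of the edge and is a multiple of the distance to the edge on the other side. It thus has one sign in the disc, and vague convergence forces $|\mu|(D(\zeta_1,r/4))\to0$.

By \eqref{eq:mu}, $\zeta_0$ must have a finite limit. Translate the variable so that $\zeta_0=0$, absorbing a constant factor into $g$. We have shown that
\begin{equation}\label{eq:conc}
f\to0\ \text{ in }L^1_{\rm loc}(\C\setminus\{0\}),\qquad\int_\D|f||\zeta|^{2J}\ge c .
\end{equation}

\medskip\noindent\textbf{Step 4. Reduction to Lemma \ref{lem:mom}.}
We may assume that the number of edges is constant and that each $a_d$ either tends to $+\infty$ or is bounded above. Call a sector \emph{decaying} if $a_d\to+\infty$ for both of its edges. Write $g=g(0)+\sum_dc_d\chi_d$, where $\chi_d$ is linear on each sector, $\chi_d(d)=1$, and $\chi_d$ vanishes on the other edges. Let $g^*$ be the sum of the terms $c_d\chi_d$ over the edges shared by two decaying sectors, and let $f^*=g^*e^{\xi\cdot\zeta}$. We claim that
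\begin{equation}\label{eq:fstar}
f-f^*\to0\quad\text{in }L^1_{\rm loc}(\C).
\end{equation}

On a non-decaying sector $f^*=0$. Use coordinates $\zeta=td+t'd'$ there, with $a_{d'}\le C$. Since $g$ is affine in $t'$, and $\sup_{[0,1]}e^{-a_{d'}t'}\le C\inf_{[1,2]}e^{-a_{d'}t'}$, we get from \eqref{eq:conc}
\begin{equation}\label{eq:nondec}
\int_{[0,1]^2}|f|\,dt\,dt'\le C\int_{[0,1]\times[1,2]}|f|\,dt\,dt'\longrightarrow0 .
\end{equation}
Together with \eqref{eq:conc}, this proves \eqref{eq:fstar} on such sectors.

The sector containing $\xi$ is non-decaying, and $\xi\cdot\zeta\ge0$ on a subsector of opening $\alpha/2$. So \eqref{eq:nondec} gives $g(0)\to0$. If $d$ is shared by a decaying and a non-decaying sector, then $a_d\to\infty$, and \eqref{eq:nondec} gives
\[
\int_0^1\!\!\int_0^{1/a_d}|g(0)+c_dt+c_{d'}t'|\,dt\,dt'\to0,\qquad\text{hence}\qquad c_d/a_d^2\to0 .
\]
On a decaying sector, $\int|f-f^*|$ is at most $|g(0)|+\sum|c_d|/a_d^2$, where the sum runs over edges of this last kind. This completes the proof of \eqref{eq:fstar}.

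\medskip\noindent\textbf{Step 5. A symbol that does not tend to zero.}
Put $A_r=\int|f^*||\zeta|^r$. By \eqref{eq:absmom}, $A_{r+1}=o(A_r)$. By \eqref{eq:conc} and \eqref{eq:fstar}, $A_{2J}\ge c$, and so $A_r\ge c$ for all $r\le2J$. Lemma \ref{lem:mom} applies to $f^*$ and provides $j,k\le J$, which we may take constant along the sequence. Let $r=j+k$. Since $A_{r+1}=o(A_r)$, the probability measures $|f^*||\zeta|^rd\zeta/A_r$ concentrate at $0$. Hence
\begin{equation}\label{eq:delta}
A_r^{-1}f\zeta^j\bar\zeta^k\,d\zeta\ \text{ converges vaguely to a nonzero multiple of the Dirac mass at }0 .
\end{equation}
Consider the $J$-symbol $b'=\theta B_1\bar B_2$ with $B_1=B/(z-y_0)^{J-j}$ and $B_2=B/(z-y_0)^{J-k}$. In the translated variable,
\[
\ell^{2J-r}\,b'e^\psi=[b]\,e^\beta f\zeta^j\bar\zeta^k .
\]
Outside $D(y_0,\ell)$ we have $\ell^{2J-r}|b'|\le|b|$. The integral of $\ell^{2J-r}|b'|e^\psi$ over $D(y_0,\ell)$ is at most $CA_r[b]\ell^2$, and every disc in the definition of $[b']$ that meets $D(y_0,\ell)$ has radius comparable to $\ell$. Therefore $\ell^{2J-r}[b']\le CA_r[b]$.

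It follows that $\nu_{b'}$, formed at the same point $x$, equals the measure in \eqref{eq:delta} multiplied by $e^\beta$ and by a number that is at least $c$. It does not tend to zero vaguely, which contradicts Step 1. \qed

\section{Proof of Lemma \ref{lem:obs} for uniform electrodes}\label{app:unif}

We split into low and high frequencies, in the spirit of \cite{AAFS}. Take $\Psi$ to be the identity, and let $(w,W)\in X$. Then $W_l$ is the mean of $w$ on $E_l$. The flux $\sigma_0\partial_\nu w$ equals $(W_l-w)/\rho_l$ on $E_l$ and vanishes on the gaps. The total flux is zero, so in polar coordinates
\[
w=w_0+\sum_{k\ne0}\big(w_k^-r^{-|k|}+w_k^+r^{|k|}\big)e^{ikt}.
\]
For sequences put $\|x\|_*^2=\sum|k||x_k|^2$, and use the same notation for the $H^{1/2}$ seminorm of a function with Fourier coefficients $x_k$. Let $\Pi$ be the projection onto $|k|\le M$. We have
\[
2\pi\big(\|w^+\|_*^2-\|w^-\|_*^2\big)=\int_{\partial\D}w\,\partial_\nu w=-\sum_l\frac1{\sigma_0\rho_l}\int_{E_l}(w-W_l)^2\le0,
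\]
so $\|w^+\|_*\le\|w^-\|_*$.

Apply the fractional Poincar\'e inequality on each arc formed by an electrode and the following gap. This gives $\|w\|_{L^2(\partial\D)}\le Cp^{-1/2}(\|w^++w^-\|_*+|W|)$, and hence
\[
\|\Pi(w^++w^-)\|_*\le C\sqrt{M/p}\,\big(\|w^-\|_*+|W|\big).
\]
Next, let $P$ be a trigonometric polynomial of degree at most $M$. Let $\tilde P$ be the continuous function that equals the mean of $P$ on each electrode and is affine on each gap. Then $\|P-\tilde P\|_{L^2}\le Cp^{-1}\|P'\|_{L^2}$ and $\|\tilde P'\|_{L^2}\le C\|P'\|_{L^2}$. By interpolation, $\|P-\tilde P\|_*\le C\sqrt{M/p}\,\|P\|_*$. Since $\int\tilde P\,\partial_\nu w=0$, duality gives
\[
\|\Pi(w^+-w^-)\|_*\le C\sqrt{M/p}\,\|w^-\|_* .
\]
For $M\le cp$, these two bounds imply $\|\Pi w^-\|_*\le\frac12(\|w^-\|_*+|W|)$, so $\|w^-\|_*\le2\|(1-\Pi)w^-\|_*+|W|$.

Finally, $\sum|k||w_k^-|^2r_1^{-2|k|}\le C\|\nabla w\|^2_{L^2(\mathcal N)}$. Thus $\|w^-\|_*\le Cr_1^M\|\nabla w\|_{L^2(\mathcal N)}+|W|$, and
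\[
\|\nabla w\|_{L^2(\mathcal R)}\le Cr_2^{-M}\|w^-\|_*+C(r_1/r_2)^M\|\nabla w\|_{L^2(\mathcal N)}\le C(r_1/r_2)^M\|\nabla w\|_{L^2(\mathcal N)}+Cr_2^{-M}|W|.
\]
This is \eqref{eq:obs} with the stated constants. \qed

\end{document}
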